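\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Deep Learning as a Search over Circuits:\\
Noisy Gradient Descent on ResNets Finds Near-Minimal Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacot proposed that training a ResNet approximately solves the minimum
circuit size problem, and that for circuits built from simple pieces by
sums and compositions, the training time could be exponential only in the
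size of one piece. We prove this for noisy gradient descent, run on all
layers at once, on a gated ResNet with a smooth regularizer. Suppose that
each label is a weighted vote of circuits of size at most $k$, which read
the input and other labels in an unknown order and to any depth. Let $S$ be
the sum of the squared `Harder than Monte Carlo' norms of these votes, and
$d$ the number of input and label bits. After $(dkS\log N)^{O(k)}$ steps,
the network fits all $N$ datapoints with $O(S\log N)$ active parameters.
For a single label and $k$ large enough, it rounds to a circuit of minimal
size up to logarithmic factors. This follows from a theorem on general
coupling blocks: in time polynomial in the depth and exponential only in
the size of a block, training reaches a network that no additional block
can substantially improve. The reason is that an unused block can travel
through the trained ones without changing the function that they compute.
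\end{abstract}

\section{Introduction}

A learner that returns the smallest circuit consistent with its data needs
about as many samples as that circuit has gates, whatever the task. If
neural networks behaved like this learner, it would explain why one method
succeeds on so many unrelated problems. Such a claim has a static half,
that the training objective favors small circuits, and a dynamic half, that
gradient descent reaches them. Jacot \cite{jacot} studied the static half,
showing that circuit size becomes convex in the Harder than Monte Carlo
(HTMC) regime and comparing it to a weighted norm on the parameters of a
ResNet.

That work leaves the dynamic half open and makes three predictions about
it. We prove a version of each, for noisy gradient descent on a ResNet of
polynomial size:
\begin{itemize}
\item Minimum Circuit Size Problem (MCSP): training returns a circuit that
fits the data and whose size is minimal up to logarithmic factors.
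\item Sums: if the labels are a weighted vote of many circuits of size at
most $k$, then the number of steps is exponential only in $k$. The size of
the result is controlled by the convex HTMC norm of the vote.
\item Compositions: the same holds for compositions of such votes, of any
depth, when the intermediate results are among the training labels. The
network is not told which labels depend on which, and it never receives a
label as an input.
\end{itemize}

A greedy algorithm achieves all of this without difficulty. It repeatedly
searches for a useful small circuit and places it on top of what it has
already built. The question is why gradient descent should do the same.
The depth of a network is fixed, and its last layers may be taken by the
easiest features, which leaves no room to build on them. Noise will
eventually undo any bad configuration, but general bounds on the waiting
time are exponential in the total number of parameters. We show that much
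less is needed: an unused block can be carried from any layer to the last
one, over an energy barrier that is only the cost of a single block.

Our network and regularizer differ from those of \cite{jacot}. Each
residual block has a scalar gate and does not read the directions that it
writes to. The regularizer consists of weight decay on the gates and a
penalty on the Jacobians between layers. All of these features are used in
the proof.

\subsection{Related Works}

\textbf{Parameter norms and Occam's razor:} Jacot \cite{jacot} relates a
parameter norm to circuit size, and Mu\c{s}at \cite{musat} relates the
weight norm of constant-precision looped networks to Kolmogorov complexity.
These results describe global minimizers. The weighted $\ell_1$ problem
over circuits that we use, and the idea that training imitates a
Frank--Wolfe method for it, both come from \cite{jacot}.

\textbf{Learning hierarchies:} The closest result is due to Daniely
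\cite{daniely}, from whom we take the model of labels arranged in an
unknown hierarchy. That paper trains a ResNet one layer at a time, each
stage being a linear problem over random features. Sequential training of
residual blocks was analyzed through boosting in \cite{huang}, and
autoregressive learners receive the intermediate steps as inputs and in the
right order \cite{malach}. Joint training was analyzed in \cite{allenzhu}
for polynomial hierarchies of very slowly growing depth. Here all layers
are trained together, the hierarchy has arbitrary depth, and the active
part of the network is about as small as the target. It is also known that
gradient descent can emulate a learning algorithm that has been wired into
the network and its initialization \cite{abbe}. Our Theorem
\ref{thm:general} instead holds for every smooth family of coupling blocks,
starting from a random network that computes the identity.

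\textbf{Global convergence:} Convexity in function space gives convergence
in mean-field limits \cite{chizatbach}, and related landscape results hold
for deep ResNets \cite{lu}. With noise one obtains rates
\cite{chizat,nitanda}, through log-Sobolev constants that are in general
exponential in the inverse temperature. General bounds for finite networks
\cite{raginsky} are exponential in the number of parameters. These bounds
do not distinguish the size of one piece from the size of the whole
circuit.

\textbf{Dynamics without mixing:} Langevin dynamics can reach good points
long before it mixes \cite{zhang}. We use the fact that its averaged law
has small Fisher information \cite{bala}, in the spirit of the locally
stationary distributions of \cite{liu}, and combine it with canonical paths
\cite{jerrum}. Our paths transfer weight between two copies of a unit, a
device that is well known within one layer \cite{fukumizu,simsek}. The new
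step is to chain these transfers across the whole depth, at a cost in
energy and volume that does not accumulate.

\section{Setup and Main Results}

We first describe the targets, then the network and its training, and then
state two theorems. Logarithms are natural. Vectors carry the Euclidean
norm, and linear or multilinear maps the operator norm, unless we write
$\|\cdot\|_F$ for the Frobenius norm.

\subsection{Sums and compositions of circuits}

Bits take the values $\pm1$. Circuits are made of binary NAND gates, and
$|A|\geq1$ is the number of gates of $A$. For binary inputs $v_1,\dots,v_N$
and labels $y\in\{\pm1\}^N$, define
\[
\|y\|_k=\min\Big\{\sum_{|A|\leq k}|w_A|\sqrt{|A|}\;:\;
y_i\sum_{|A|\leq k}w_AA(v_i)\geq1\text{ for all }i\Big\},
\]
with the value $\infty$ if there is no such vote. This is the margin form
of the convex problem over circuits of \cite{jacot}, at the critical
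exponent $\gamma=2$ and restricted to pieces of size at most $k$. We call
it the HTMC norm of the labels.

Now consider $N\geq2$ datapoints
$(x_i,y_i)\in\{\pm1\}^{d_{in}}\times\{\pm1\}^{d_{out}}$ and numbers
$M=(M_1,\dots,M_{d_{out}})$. The data is \emph{$(k,M)$-decomposable} if the
labels can be ordered so that each label $j$, as a function of the input
and of the labels that precede it, has $\|\cdot\|_k\leq M_j$. We write
\[
S=\sum_{j=1}^{d_{out}}M_j^2 .
\]
Three cases show how $S$ relates to circuit size.
\begin{enumerate}
\item If a single label is fitted by a circuit of size $s$, we may take
$k=S=s$.
\item If a single label is the sign of $A_1+\dots+A_m$, and this sum has
absolute value at least $\kappa\sqrt m$ on the data, then by
Cauchy--Schwarz we may take $k=\max_t|A_t|$ and
$S=\kappa^{-2}\sum_t|A_t|$. Note that $\sqrt m$ is the typical size of a
sum of $m$ unrelated signs.
\item If label $j$ is computed by a circuit $A_j$ from the input and the
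preceding labels, we may take $k=\max_j|A_j|$ and $S=\sum_j|A_j|$, which is
the size of the composed circuit.
\end{enumerate}

\subsection{ResNet training}

Let $\T=\R/\Z$. A family of blocks is a smooth map
$\psi:\R^d\times\T^p\to\R^d$. A network of depth $L$ has parameters
$\theta=(a_\ell,u_\ell)_{\ell\leq L}\in(\R\times\T^p)^L$. Given
$\alpha_0(x)\in\R^d$, its activations are
\[
\alpha_\ell(x)=\alpha_{\ell-1}(x)
+\sigma(a_\ell-1)\,\psi(\alpha_{\ell-1}(x);u_\ell).
\]
Here $\sigma$ is the ReLU, convolved with a fixed smooth probability
density that has been rescaled to $[0,\delta]$. Thus $\sigma$ is
$1$-Lipschitz, vanishes for $t\leq0$, and satisfies
$0\leq\max\{t,0\}-\sigma(t)\leq\delta$. The scalar $a_\ell$ is a gate,
similar to those of \cite{rezero}. A block with $|a_\ell|\leq1$ is
\emph{dormant} and acts as the identity. We write $\theta\oplus(a,u)$ for
the network of depth $L+1$ obtained by appending the block $(a,u)$.

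The loss $\cL$ is a smooth, convex, nonnegative function of
$(\alpha_L(x_i))_{i\leq N}$, and $\cL_0$ is its value when all blocks are
dormant. Let $c:\T^p\to[1,p]$ be a smooth function, and let $J_{s,t}(x)$ be
the Jacobian of the map $\alpha_s\mapsto\alpha_t$ at $\alpha_s(x)$. The
training objective is $\cE=\cL+R+\Omega$, where
\[
R(\theta)=\sum_{\ell=1}^Lc(u_\ell)a_\ell^2,\qquad
\Omega(\theta)=\log\sum_{i=1}^N\sum_{0\leq s\leq t\leq L}
\exp\|J_{s,t}(x_i)-I\|_F^2 .
\]
The term $\Omega$ plays the role of the Lipschitz constants in the
complexity measure of \cite{jacot}. As in \cite{weima}, it is measured only
on the data. The size of a network is
\[
\size(\theta)=\sum_{\ell:\,|a_\ell|>1}c(u_\ell).
\]

We make three assumptions, in terms of an integer $n$ that bounds the scale
of the problem.
\begin{itemize}
\item[(A1)] The blocks are coupling blocks \cite{nice}, meaning that they
do not read what they write. For each $u$ there is a subspace
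$V_u\subset\R^d$ such that $\psi(z;u)\in V_u$ and $\psi(z+v;u)=\psi(z;u)$
for all $z\in\R^d$ and $v\in V_u$.
\item[(A2)] The cost $c$ counts the parameters in use. For each $u$ there
is an integer $1\leq r(u)\leq c(u)$ such that, while each of the first
$r(u)$ coordinates stays within $1/n$ of that of $u$, neither $\psi$ nor
$c$ depends on the other coordinates.
\item[(A3)] The following are at most $n$: the numbers $d$, $L(p+1)$,
$\log N$ and $\cL_0$; the norms of $\psi$, $c$ and their derivatives up to
order three; and the norms of the first two derivatives of the loss, with
respect to the norm $\max_i\|z_i\|$ on $(\R^d)^N$.
\end{itemize}
The constant cost $c\equiv p$ always satisfies (A2), and then $R$ is
ordinary weight decay on the gates.

The initial blocks are independent, with density proportional to
$e^{-\beta c(u)a^2}$. We call this law $\nu$. All parameters are then
trained together by
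\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\nabla\cE(\theta_t)+\sqrt{2\eta/\beta}\;\xi_t,
\end{equation}
with independent standard Gaussian vectors $\xi_t$. For an absolute integer
constant $C$, we set
\[
\delta=n^{-12},\qquad\beta=72\log n,\qquad T=n^{Cp},\qquad\eta=T^{-2}.
\]
The \emph{trained network} is $\theta_t$ at a uniformly random step
$t\in\{1,\dots,T^3\}$.

\subsection{Convergence bounds}

The first theorem makes no assumption on the labels.

\begin{thm}\label{thm:general}
There are absolute constants $C$ and $n_0$ with the following property.
Assume (A1)--(A3) with $n\geq n_0$, and let $L>2\cL_0+2$. With probability
at least $1-10/n$, the trained network $\theta$ satisfies
\begin{enumerate}
\item $\cE(\theta)\leq n^2$ and $\size(\theta)\leq2\cL_0+2$;
\item $\cE(\theta\oplus(a,u))\geq\cE(\theta)-2c(u)$ for every block
$(a,u)\in\R\times\T^p$.
\end{enumerate}
\end{thm}

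\begin{proof}[Structure of the proof]
Section \ref{sec:landscape} constructs a path to a lower objective from
every network that satisfies point 1 and violates point 2. Section
\ref{sec:dynamics} proves point 1, and shows that the dynamics puts little
mass on points from which such a path starts.
\end{proof}

Point 2 is the stopping condition of a greedy algorithm with an exhaustive
search over blocks. The appended block reads the final activations, so it
may use everything that the network has already learned.

To fit circuits, we take $d=d_{in}+d_{out}$ and $\alpha_0(x)=(x,0)$, let
$f_\theta(x)$ consist of the last $d_{out}$ coordinates of $\alpha_L(x)$,
and use the loss
\begin{equation}\label{eq:loss}
\cL=800\sum_{j=1}^{d_{out}}M_j^2\,
\log\Big(1+\sum_{i=1}^Ne^{-y_{ij}f_{\theta,j}(x_i)}\Big),
\qquad\cL_0=800\,S\log(N+1).
\end{equation}
The blocks, defined in Section \ref{sec:blocks}, have $k$ neurons with
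trainable wiring and $p=2k+1$ inner parameters. They depend only on
$d_{in}$, $d_{out}$ and $k$.

\begin{thm}\label{thm:circuits}
Let the data be $(k,M)$-decomposable, and let $L>1600\,S\log(N+1)+2$. The
assumptions of Theorem \ref{thm:general} hold with $n=(dkL)^{O(1)}$, so
that training takes $(dkL)^{O(k)}$ steps. With probability at least
$1-10/n$:
\begin{enumerate}
\item $y_{ij}f_{\theta,j}(x_i)\geq1$ for all datapoints $i$ and labels $j$;
\item $\size(\theta)\leq1600\,S\log(N+1)+2$;
\item evaluating the network with $O(\log n)$ bits of precision gives a
binary circuit of size $S\log N\,(\log n)^{O(1)}$ that fits the data.
\end{enumerate}
\end{thm}

\begin{proof}[Structure of the proof]
If some label is not fitted, then convex duality for the HTMC norm provides
a block that contradicts Theorem \ref{thm:general}. The details are in
Section \ref{sec:duality}.
\end{proof}

The three cases above give the three claims of the introduction. For fixed
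$k$ and the smallest admissible depth, training takes polynomial time,
however deep the target is. Some comments on the scope of the result are in
order.

\emph{Running time:} When $k$ is the size of the whole circuit, the time is
comparable to that of brute force search. We obtain no faster algorithm for
the MCSP. If pseudorandom functions exist \cite{ggm}, no learner can be
polynomial in $k$, because a small circuit that fits many points
distinguishes the labels from random ones. For the same reason the
intermediate labels cannot simply be dropped, since every circuit is a
composition of pieces of size one.

\emph{Size:} For small $k$, the quantity $S$ may exceed the minimal circuit
size of a given dataset. As a bound in terms of $S$, point 3 is tight up to
logarithmic factors. Indeed, the Fourier expansion of any labeling of
$\{\pm1\}^m$ gives $S=O(m2^m)$ with $k=O(m)$, while by counting most
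labelings require at least of order $2^m/m$ gates.

\emph{Hyperparameters:} The learner uses $k$ and the bounds $M_j$, but not
the order of the labels. One can take all $M_j$ equal to a common bound,
and search for it and for $k$ by doubling, since the fit can be checked.

\section{The Landscape of ResNets}\label{sec:landscape}

This section is deterministic. Section \ref{sec:basic} records how the
objective changes under elementary modifications of a network, and Section
\ref{sec:paths} assembles them into paths. From now on, $n$ is larger than
a suitable absolute constant.

\subsection{Basic Properties}\label{sec:basic}

The Lipschitz constant of a deep network can be exponential in its depth.
However, bounded Jacobians along one trajectory are enough to control all
polynomially small perturbations of that trajectory.

\begin{prop}\label{prop:stability}
Let $F_1,\dots,F_L$ be smooth maps of $\R^d$ and $z_\ell=F_\ell(z_{\ell-1})$.
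Suppose that the Jacobians along this trajectory satisfy $\|J_{s,t}\|\leq B$
and that $\sum_\ell\sup\|\nabla^2F_\ell\|\leq\Gamma$, where $B,\Gamma\geq1$.
Let $\tilde F_\ell$ be any maps with
\[
\sum_\ell\sup\|\tilde F_\ell-F_\ell\|\leq\epsilon\leq(6B^2\Gamma)^{-1}.
\]
Then their trajectory from $z_0$ satisfies
$\|\tilde z_t-z_t\|\leq2B\epsilon$. If moreover
$\sum_\ell\sup\|\nabla\tilde F_\ell-\nabla F_\ell\|\leq\epsilon$, then
$\|\tilde J_{s,t}-J_{s,t}\|\leq6B^3\Gamma\epsilon$.
\end{prop}

\begin{proof}
Let $e_t=\tilde z_t-z_t$. By Taylor's formula,
$e_\ell=\nabla F_\ell(z_{\ell-1})e_{\ell-1}+\rho_\ell$ with
\[
\|\rho_\ell\|\leq\sup\|\tilde F_\ell-F_\ell\|
+\tfrac12\sup\|\nabla^2F_\ell\|\,\|e_{\ell-1}\|^2 .
\]
Since $e_t=\sum_{\ell\leq t}J_{\ell,t}\rho_\ell$, induction on $t$ gives
$\|e_t\|\leq B\epsilon+\frac12B\Gamma(2B\epsilon)^2\leq2B\epsilon$.

The matrices
$E_\ell=\nabla\tilde F_\ell(\tilde z_{\ell-1})-\nabla F_\ell(z_{\ell-1})$
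then satisfy $\sum_\ell\|E_\ell\|\leq3B\Gamma\epsilon$, and
\[
\tilde J_{s,t}-J_{s,t}=\sum_{s<\ell\leq t}J_{\ell,t}E_\ell\tilde J_{s,\ell-1}.
\]
So $X=\max_{s,t}\|\tilde J_{s,t}-J_{s,t}\|$ obeys
$X\leq3B^2\Gamma\epsilon(B+X)$, and $3B^2\Gamma\epsilon\leq\frac12$ gives
the claim.
\end{proof}

It is convenient to consider \emph{relaxed networks}. In these, each block
has an \emph{amplitude} $\lambda_\ell\in[0,2n]$ that replaces
$\sigma(a_\ell-1)$ in the forward pass, while $R$ is still computed from
the gates $a_\ell$.

\begin{prop}\label{prop:basic}
We have:
\begin{enumerate}
\item Removing a block of amplitude zero does not increase $\cL$, $R$ or
$\Omega$.
\item The following operations preserve $\cL$ and increase $\Omega$ by at
most $\log4$: inserting a block of amplitude zero, and splitting a block of
amplitude $\lambda$ into two consecutive blocks with the same $u$ and with
amplitudes $\tau\lambda$ and $(1-\tau)\lambda$, where $\tau\in[0,1]$.
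\item Consider a relaxed network of depth $L$ with $\cE\leq2n^2$. Changing
the amplitudes, gates and inner coordinates of two of its blocks, each by
at most $4\delta$, changes $\cE$ by at most $1$.
\item On $\{\theta:\cE(\theta)\leq3n^2\}$, the first two derivatives of
$\cE$ have norm $n^{O(1)}$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) The outputs do not change, and terms are removed from the sums that
define $R$ and $e^\Omega$.

(2) Suppose that block $\ell$ is split, and fix a datapoint. By (A1), the
first half moves the activation within $V_u$, which changes neither $\psi$
nor $\nabla_z\psi$. The two halves therefore compose to the original block.
All old activations and Jacobians are preserved, and there is one new layer
index $*$. With $H=\lambda\nabla_z\psi(\alpha_{\ell-1};u)$, we have for
$s\leq\ell-1$ and $t\geq\ell$
\begin{align*}
J_{s,*}&=(I+\tau H)J_{s,\ell-1}=(1-\tau)J_{s,\ell-1}+\tau J_{s,\ell},\\
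J_{*,t}&=J_{\ell,t}(I+(1-\tau)H)=\tau J_{\ell,t}+(1-\tau)J_{\ell-1,t}.
\end{align*}
The function $J\mapsto\exp\|J-I\|_F^2$ is convex. Hence, summed over the
data, each of these two families contributes at most the old value of
$e^\Omega$. So does $J_{*,*}=I$. Thus $e^\Omega$ is multiplied by at most
$4$. Inserting a block of amplitude zero duplicates a layer index, and the
same count applies.

(3) We have $\|J_{s,t}-I\|_F^2\leq\Omega\leq2n^2$ and $|a_\ell|\leq2n$.
Proposition \ref{prop:stability} applies at each datapoint with $B=2n$,
$\Gamma=2n^3$ and $\epsilon=O(n^{5/2}\delta)$. The outputs move by
$O(n^{7/2}\delta)$ and the Jacobians by $O(n^{17/2}\delta)$. Each
$\|J_{s,t}-I\|_F^2$, and therefore $\Omega$, moves by $O(n^{10}\delta)$. By
(A3) the same bound holds for $\cL$ and $R$. It remains to recall that
$\delta=n^{-12}$.

(4) Let $F_\ell$ be the map computed by block $\ell$. For a parameter of
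block $\ell\leq t$ we have $\partial\alpha_t=J_{\ell,t}\,\partial F_\ell$,
and for any parameter we have
\[
\partial J_{s,t}=\sum_{s<\ell\leq t}J_{\ell,t}\;
\partial\big[\nabla F_\ell(\alpha_{\ell-1})\big]\;J_{s,\ell-1}.
\]
These rules express every first or second derivative of $\alpha_t$ or
$J_{s,t}$ as a sum of $n^{O(1)}$ products, each with a bounded number of
factors. A factor is either a Jacobian, of norm at most $2n$, or a
derivative of order at most three of a single block, of norm $n^{O(1)}$.
The first two derivatives of log-sum-exp are bounded with respect to the
maximum norm, whatever the number of terms. Together with (A3), this proves
the claim.
\end{proof}

\subsection{Construction of the paths}\label{sec:paths}

We call $\theta$ \emph{tame} if $\cE(\theta)\leq n^2$, and
\emph{improvable} if it violates point 2 of Theorem \ref{thm:general}. A
low path from $\theta$ to a better point is not enough for our purposes,
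because a diffusion will not find a path that is too narrow. We therefore
also keep track of volumes.

\begin{prop}\label{prop:paths}
The tame, improvable networks with at least one dormant block are covered
by sets $G$, each with an index $r\in\{1,\dots,p\}$. At most
$2n^2\delta^{-r-1}$ of these sets have index $r$. Each $G$ consists of tame
networks and carries maps $\Phi_s:G\to(\R\times\T^p)^L$, for $s\in[0,1]$,
such that:
\begin{enumerate}
\item $\Phi_0$ is the identity, and $s\mapsto\Phi_s(\theta)$ is
$n^3$-Lipschitz;
\item $\Phi_s$ is injective and multiplies Lebesgue measure by a constant
$\Delta_s\geq\frac12\delta^{p+1}$, and $\Delta_1=\delta^{r+1}$;
\item $\cE(\Phi_s(\theta))\leq\cE(\theta)+p+3$ for all $s$, and
$\cE(\Phi_1(\theta))\leq\cE(\theta)-r$.
\end{enumerate}
\end{prop}

\begin{proof}
In this proof we describe a gate by $b=a-1$, and we write
$[u]\in[-\frac12,\frac12)^p$ for the representative of $u\in\T^p$.

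Let $\theta$ be as in the statement, let block $\ell_0$ be dormant, and let
$(\hat b,\hat u)$ be a block that lowers $\cE$ by more than $2c(\hat u)$
when it is appended. We have $\hat b>0$, since otherwise its amplitude is
zero, and $\hat b\leq n$, since $\theta$ is tame. Put $r=r(\hat u)$. Choose
$b^*\in\delta\Z\cap[0,n]$ and $u^*\in(\delta\Z/\Z)^r$ within $\delta$ of
$\hat b$ and of the first $r$ coordinates of $\hat u$. The set $G$ consists
of all networks that admit the given $(\ell_0,r,b^*,u^*)$. For each $r$
there are at most $L(n/\delta+1)\delta^{-r}\leq2n^2\delta^{-r-1}$ such sets.

The maps $\Phi_s$ depend only on $(\ell_0,r,b^*,u^*)$. They are a
concatenation of the following moves, in each of which $\tau$ runs from $0$
to $1$.

\textbf{1. Contraction.} Multiply $(b_{\ell_0},[u_{\ell_0}])$ by
$1-\tau+\tau\delta$. Since $b_{\ell_0}\in[-2,0]$, the block stays dormant.
It ends as a block $(e,v)$ with $|e|\leq2\delta$ and
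$\|v\|_\infty\leq\delta/2$, which we call the \emph{vacancy}. The volume
has been multiplied by $\delta^{p+1}$.

\textbf{2. Transport.} While the vacancy $(e,v)$ is followed by a block
$(b,u)$, we exchange the two in four moves.
\begin{itemize}
\item[(a)] The first inner parameter moves along $v+\tau[u]$, and ends at
$u+v$.
\item[(b)] The two gates move along
$\big(\tau b+(1-\tau)e,\;(1-\tau)b-\tau e\big)$, and end at $(b,-e)$.
\item[(c)] The second inner parameter moves along $u-\tau[u+v]$, and ends
at $-v$.
\item[(d)] The first inner parameter moves along $u+v-\tau v$, and ends at
$u$.
\end{itemize}
The pair is now $(b,u),(-e,-v)$. The trained block has moved down by one
layer and is exactly restored. Each of the moves (a), (c) and (d)
translates one variable by a function of another, so it is injective and
preserves volume. Move (b) is linear in $(e,b)$, with determinant
$\tau^2+(1-\tau)^2$. This is at least $\frac12$, and equals $1$ at the end.
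No volume is therefore lost from one exchange to the next.

\textbf{3. Activation.} The vacancy, which we again call $(e,v)$, is now
the last block. First move $v_i$ along $v_i+\tau[u_i^*]$ for $i\leq r$, and
along $(1-\tau+\tau/\delta)v_i$ for $i>r$. This is injective and brings the
volume factor up to $\delta^{r+1}$. Then move the gate along $e+\tau b^*$.

This proves point 2. There are at most $4L+3$ moves, each of speed $O(n)$,
which gives point 1.

For point 3, let $\theta^-$ be $\theta$ without block $\ell_0$, so that
$\cE(\theta^-)\leq\cE(\theta)$. We compare each network on the path with a
relaxed network from which it differs as in point 3 of Proposition
\ref{prop:basic}. We show that this relaxed network has objective at most
\begin{equation}\label{eq:ideal}
\cE(\theta^-)+\log4+p\leq2n^2 .
\end{equation}
The bound $\cE(\theta)+p+3$ then follows.

During the contraction, the moves (a), (c) and (d), and the first move of
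the activation, we compare with $\theta^-$ with one inserted block. This
block has amplitude zero and $|a|\leq1$, so \eqref{eq:ideal} follows from
point 2 of Proposition \ref{prop:basic}.

During move (b), we compare with $\theta^-$ in which the block $(b,u)$ is
split. The two halves have amplitudes $\tau\sigma(b)$ and
$(1-\tau)\sigma(b)$, and gates $a=1+\tau b$ and $a=1+(1-\tau)b$. The
comparison is valid because $|\sigma(\tau b)-\tau\sigma(b)|\leq\delta$ for
all $\tau\in[0,1]$. By convexity in $\tau$,
\[
(1+\tau b)^2+(1+(1-\tau)b)^2\leq(1+b)^2+1 .
\]
So $R$ increases by at most $p$, and \eqref{eq:ideal} again follows from
point 2 of Proposition \ref{prop:basic}.

During the last move, (A2) lets us replace the last $p-r$ inner coordinates
of the final block by those of $\hat u$ without changing $\cE$. We then
compare with $\theta^-$ followed by a block with inner parameter $\hat u$,
amplitude $\tau\sigma(\hat b)$ and gate $a=1+\tau\hat b$. The outputs and
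Jacobians of this relaxed network are affine in $\tau$, so its objective is
convex in $\tau$. At $\tau=0$ the objective satisfies \eqref{eq:ideal}. At
$\tau=1$ it is less than $\cE(\theta)-2c(\hat u)$, by the choice of
$(\hat b,\hat u)$ and point 1 of Proposition \ref{prop:basic}. On this move
we therefore have \eqref{eq:ideal} with $\theta$ in place of $\theta^-$,
which is enough. Finally,
\[
\cE(\Phi_1(\theta))\leq\cE(\theta)-2c(\hat u)+1\leq\cE(\theta)-r.\qedhere
\]
\end{proof}

The path may move every block of the network. Its barrier is nevertheless
$O(p)$, and it contracts volume in only $p+1$ dimensions. This is why the
depth does not appear in the exponent of the training time.

\section{Noisy Gradient Descent}\label{sec:dynamics}

We do not prove that the dynamics approaches its Gibbs measure. Section
\ref{sec:stationary} shows only that its law has small Fisher information,
and Section \ref{sec:escape} shows that this suffices.

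\subsection{Basic Properties}\label{sec:stationary}

For the analysis we truncate the objective. Let
$\tilde\cE=n^2g(\cE/n^2)$, where $g$ is a fixed smooth nondecreasing
function that is the identity on $[0,2]$ and is constant on $[3,\infty)$.
Since $\cE\geq a_\ell^2$, the function $\tilde\cE$ is constant near
$|a_\ell|=2n$. It therefore defines a smooth function on the flat torus
$\X$ obtained by restricting each gate to $[-2n,2n]$ and identifying the
endpoints. By Proposition \ref{prop:basic}, its first two derivatives are
bounded by some $\Lambda=n^{O(1)}$.

Let $\pi$ be the probability measure on $\X$ with density proportional to
$e^{-\beta\tilde\cE}$. For a probability measure $\mu=f\pi$, the Fisher
information is
\[
\mathcal I(\mu)=\int\frac{\|\nabla f\|^2}{f}\,d\pi
=4\int\|\nabla\sqrt f\|^2\,d\pi .
\]

\begin{prop}\label{prop:stationary}
If $C$ is large enough and $n$ is large in terms of $C$, there is a
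probability measure $\mu$ on $\X$, with a smooth positive density, such
that:
\begin{enumerate}
\item with $\mu$-probability at least $1-1/n$, the network $\theta$ is tame
and $\size(\theta)\leq2\cL_0+2$;
\item $\mathcal I(\mu)\leq n^3/T$;
\item the law of the trained network is within $4/n$ of $\mu$ in total
variation.
\end{enumerate}
\end{prop}

\begin{proof}
Under $\nu$ and given $u_\ell$, the gate $a_\ell$ is a centered Gaussian of
variance $(2\beta c(u_\ell))^{-1}$. Hence
\begin{equation}\label{eq:tail}
\nu(|a_\ell|>1\mid u_\ell)\leq e^{-\beta c(u_\ell)} .
\end{equation}
Let $\mu_0$ be $\nu$ conditioned on all blocks being dormant. It is within
$Le^{-\beta}\leq1/n$ of $\nu$ in total variation. Let $\mu_t=f_t\pi$ be the
law at time $t$ of the diffusion
\[
d\theta=-\nabla\tilde\cE(\theta)\,dt+\sqrt{2/\beta}\;dW
\]
on $\X$, started from $\mu_0$. This diffusion is reversible with respect to
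$\pi$, so $f_t=P_tf_0$ for its semigroup $P_t$, and $f_t$ is smooth and
positive for $t>0$. We take $\mu=T^{-3}\sum_{j=1}^{T^3}\mu_{j\eta}$.

(1) When all blocks are dormant, $\Omega$ takes its minimal value
$\Omega_0=\log\big(N\binom{L+2}{2}\big)\leq2n$, and
$\tilde\cE=\cE=\cL_0+\Omega_0+R\leq4n$. Let $Z$ be the normalizing constant
of $\nu=Z^{-1}e^{-\beta R}d\theta$, so that $Z\geq(\beta p)^{-L/2}$. At
$t=0$ we have
\begin{equation}\label{eq:domination}
\mu_t\leq2Z^{-1}e^{\beta(\cL_0+\Omega_0-\tilde\cE)}\,d\theta .
\end{equation}
The right side is an invariant measure, so \eqref{eq:domination} holds for
all $t$. As $\X$ has volume $(4n)^L$, we obtain
\begin{equation}\label{eq:tame}
\mu_t(\cE>n^2)\leq2\big(4n\sqrt{\beta p}\big)^Le^{-\beta(n^2-3n)}
\leq e^{-n^2}.
\end{equation}
On tame networks, \eqref{eq:domination} gives
$\mu_t\leq2e^{\beta\cL_0}\nu$. By \eqref{eq:tail} and independence,
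\[
\int e^{\beta\size(\theta)/2}\,d\nu\leq(1+e^{-\beta/2})^L\leq2 .
\]
By Markov's inequality, the tame networks of size greater than $2\cL_0+2$
have $\mu_t$-measure at most $4e^{-\beta}$.

(2) The entropy dissipation identity \cite[Section 5.2]{bgl} states that
$\frac{d}{dt}\int f_t\log f_t\,d\pi=-\beta^{-1}\mathcal I(\mu_t)$. By
\eqref{eq:domination}, $f_0\leq2Z^{-1}(4n)^Le^{3\beta n}\leq e^{n^2}$, and
therefore
\[
\int_0^T\mathcal I(\mu_t)\,dt\leq\beta n^2 .
\]
Driving two copies of the diffusion with the same noise gives
$\|\nabla P_sf\|\leq e^{\Lambda s}P_s\|\nabla f\|$. By Cauchy--Schwarz,
$(P_s\|\nabla f\|)^2\leq P_sf\cdot P_s(\|\nabla f\|^2/f)$, so
$\mathcal I(\mu_{t+s})\leq e^{2\Lambda s}\mathcal I(\mu_t)$. We have
$e^{2\Lambda\eta}\leq2$, and $\mathcal I$ is convex. Hence
\[
\mathcal I(\mu)\leq\frac\eta T\sum_{j=1}^{T^3}\mathcal I(\mu_{j\eta})
\leq\frac2T\int_0^T\mathcal I(\mu_t)\,dt\leq\frac{n^3}T .
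\]

(3) Consider the recursion \eqref{eq:gd} for $\tilde\cE$ on $\X$, started
from $\mu_0$ and interpolated by freezing the drift during each step. We
compare it with the diffusion as in \cite{dalalyan}. Within one step, its
mean squared displacement is at most $\Lambda^2\eta^2+2n\eta/\beta$. By
Girsanov's theorem, the relative entropy between the two laws on paths over
$[0,T]$ is at most
\[
\frac\beta4\,T\Lambda^2\big(\Lambda^2\eta^2+2n\eta/\beta\big)
\leq\frac{n^{O(1)}}T .
\]
By Pinsker's inequality, they are within $1/n$ in total variation when $C$
is large.

By \eqref{eq:tame} and $p\leq n$, the diffusion is tame at all times
$j\eta\leq T$, except with probability $(T^3+1)e^{-n^2}\leq1/n$. By the
Gaussian tail bound, all steps of the recursion have length at most $2$,
except with probability $1/n$. If all iterates are tame and all steps are
this short, then no gate wraps around its circle and
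$\nabla\tilde\cE=\nabla\cE$ at every iterate. The recursion then coincides
with \eqref{eq:gd}. Together with the conditioning of $\nu$, we have made
four errors of size at most $1/n$.
\end{proof}

\subsection{Escape Bound}\label{sec:escape}

If the Fisher information is small, the density of $\mu$ with respect to
$\pi$ is almost constant along any path that is low and wide. If such paths
lead from $G$ to a set of much larger Gibbs measure, then $\mu(G)$ must be
small, because the total mass of $\mu$ is one.

\begin{prop}\label{prop:escape}
Let $\mu=h^2\pi$ be a probability measure, with $h$ smooth and positive.
Let $\Phi_s:G\to\X$ be such that $\Phi_0$ is the identity and
$s\mapsto\Phi_s(\theta)$ is $v$-Lipschitz. Suppose that the image of
$\pi|_G$ under $\Phi_s$ is at most $K\pi$ for all $s\in[0,1]$, and at most
$\epsilon\pi$ for $s=1$. Then
\[
\mu(G)\leq2\epsilon+\tfrac12Kv^2\,\mathcal I(\mu).
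\]
\end{prop}

\begin{proof}
For $\theta\in G$ we have
\[
h(\theta)^2\leq2h(\Phi_1(\theta))^2
+2v^2\int_0^1\|\nabla h(\Phi_s(\theta))\|^2\,ds .
\]
Integrate over $G$ with respect to $\pi$, and use $\int h^2d\pi=1$ and
$\int\|\nabla h\|^2d\pi=\frac14\mathcal I(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\mu$ be given by Proposition \ref{prop:stationary}. Since $c\geq1$ and
$L>2\cL_0+2$, every network that satisfies point 1 of the theorem has a
dormant block. If it violates point 2, it therefore lies in one of the sets
$G$ of Proposition \ref{prop:paths}.

The paths from $G$ stay in $\{\cE\leq2n^2\}$, where $\tilde\cE=\cE$ and no
gate wraps around. At the point $\Phi_s(\theta)$, the image of $\pi|_G$ has
density
\[
\Delta_s^{-1}\exp\big(\beta\,\cE(\Phi_s(\theta))-\beta\,\cE(\theta)\big)
\]
with respect to $\pi$. Recall that $e^{-\beta}=\delta^6$. For a set of
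index $r$, Proposition \ref{prop:escape} thus applies with
\[
v=n^3,\qquad K=2\delta^{-(p+1)-6(p+3)},\qquad\epsilon=\delta^{5r-1}.
\]
Summing over all sets gives
\[
\sum_G\mu(G)\leq\sum_{r=1}^p4n^2\delta^{4r-2}+\frac{n^{O(p)}}T\leq\frac2n ,
\]
once the absolute constant $C$ in $T=n^{Cp}$ is large enough. Adding the
errors from points 1 and 3 of Proposition \ref{prop:stationary}, the total
probability of failure is at most $7/n$.
\end{proof}

\section{From ResNets to Circuits}

We define the blocks in Section \ref{sec:blocks} and prove Theorem
\ref{thm:circuits} in Section \ref{sec:duality}. Section
\ref{sec:consequences} gives consequences for generalization and for
real-valued functions.

\subsection{Circuit blocks}\label{sec:blocks}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and
vanishes outside $(-\frac12,\frac12)$. Fix also a smooth odd
$\varsigma:\R\to[-1,1]$ that equals $1$ on $[\frac12,\infty)$ and can be
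computed to $b$ bits in time polynomial in $b$. The usual constructions
from $e^{-1/t}$ have these properties.

A wire is described by one real position, as in deformable convolutions
\cite{dai}. To choose among $D\geq2$ options, a parameter $u\in\T$ is given
the offsets $o_i(u)=D\,[u-i/D]$ for $i=1,\dots,D$, where $[\cdot]$ is again
the representative in $[-\frac12,\frac12)$. From a list $w_1,\dots,w_D$ it
\emph{reads} the value $\sum_i\chi(o_i(u))w_i$. At most one term of this
sum is nonzero.

Let $p=2k+1$. For a label $j$, start from the list
$\varsigma(z_1),\dots,\varsigma(z_d)$, with entry $d_{in}+j$ replaced by
$0$. For $m=1,\dots,k$, let $u_{2m}$ and $u_{2m+1}$ read two values $s$ and
$t$ from the current list, and extend the list by the neuron
\[
h_m^{(j)}=\frac1{2k}\log\frac{e^{-2ks}+e^{-2kt}}2\in[-1,1].
\]
This is within $\frac{\log2}{2k}$ of $-\min\{s,t\}$, which on $\pm1$ is the
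NAND gate. The remaining parameter $u_1$ chooses among the $2kd_{out}$
triples $\iota=(j,\zeta,m)$, which consist of a label, a sign and a number
of neurons. With $\mathbf e_i$ the standard basis of $\R^d$, we set
\[
\psi(z;u)=\sum_{\iota=(j,\zeta,m)}\chi(4o_\iota(u_1))\,\zeta\,
\varsigma\big(h_m^{(j)}\big)\,\mathbf e_{d_{in}+j},
\qquad
c(u)=1+\sum_{\iota=(j,\zeta,m)}2m\,\chi(o_\iota(u_1)).
\]

\begin{prop}\label{prop:blocks}
We have:
\begin{enumerate}
\item The pair $(\psi,c)$ satisfies (A1), (A2) and the bounds of (A3) as
soon as $n\geq(dk)^{C'}$, for an absolute constant $C'$.
\item Let $A$ be a circuit with $|A|\leq k$ that does not read coordinate
$d_{in}+j$, and let $\zeta=\pm1$. There is a $u$ with $c(u)=2|A|+1$ such
that
\[
\psi(z;u)=\zeta A(\sign z)\,\mathbf e_{d_{in}+j}
\qquad\text{and}\qquad\nabla_z\psi(z;u)=0
\]
whenever all coordinates of $z$ that $A$ reads have absolute value at least
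$1$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) At most one triple contributes to $\psi$, and its neurons ignore the
coordinate that it writes to. This is (A1).

For (A2), take $n\geq16kd_{out}$, so that moving $u_1$ by $1/n$ changes
each $|o_\iota(u_1)|$ by at most $\frac18$. If $|o_\iota(u_1)|\leq\frac14$
for some $\iota=(j,\zeta,m)$, then no other triple contributes after such a
move, and we take $r(u)=2m+1=c(u)$. Otherwise $\psi$ vanishes after any
such move, and we take $r(u)=1$.

As a function of the current list and of its two positions, a neuron has
derivatives up to order three of size $(dk)^{O(1)}$. Its gradient with
respect to the list has $\ell_1$ norm at most $1$. By the chain rule, a
partial derivative of order $i\leq3$ of a neuron in $(z,u)$ is therefore
bounded by the largest such derivative of an earlier entry of the list,
plus a fixed polynomial in $d$, $k$ and the derivatives of lower order.
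Summing over the $k$ neurons, for $i=1,2,3$ in turn, bounds all these
derivatives by $(dk)^{O(1)}$. The same bound follows for $\psi$, and it is
immediate for $c$.

(2) Order the gates of $A$ topologically, with the output last, and let
each position point exactly at the corresponding input of its gate. Let
$u_1$ point at $(j,\zeta,|A|)$. By induction, neuron $m$ is within
$m\frac{\log2}{2k}<\frac12$ of the value of gate $m$. So $\varsigma$ is
locally constant at $h^{(j)}_{|A|}$ and returns the output of $A$.
\end{proof}

\subsection{Duality Bound}\label{sec:duality}

The first part of the next proof is the usual potential argument of
boosting \cite{freund}. It shows where the HTMC norm comes from. A circuit
with correlation $\lambda$ with the residual lowers the loss by an amount
of order $\lambda^2$, and its cost is of order $|A|$. Theorem
\ref{thm:general} therefore bounds $\lambda/\sqrt{|A|}$ for all small
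circuits, and the largest such ratio is the dual of the HTMC norm.

\begin{proof}[Proof of Theorem \ref{thm:circuits}]
The loss \eqref{eq:loss} is a weighted sum of log-sum-exp functions. It is
convex and nonnegative, and its first two derivatives are bounded by
$800S$. Since $S$, $\log N$ and $\cL_0$ are at most $L$, Proposition
\ref{prop:blocks} gives (A1)--(A3) with $n=(dkL)^{O(1)}$. Let $\theta$
satisfy the conclusions of Theorem \ref{thm:general}. Point 2 is then
immediate.

\textbf{Fit.} Suppose that point 1 fails, and let $j$ be the first label
for which it fails, in the order of the decomposition. Put
\[
m_i=y_{ij}f_{\theta,j}(x_i),\qquad
q_i=\frac{e^{-m_i}}{1+\sum_{i'}e^{-m_{i'}}} .
\]
Some $m_i$ is less than $1$, so $\frac14\leq\sum_iq_i\leq1$. Let $v_i$
consist of $x_i$ and its labels that precede $j$, and let $(w_A)$ be a vote
of norm at most $M_j$ for label $j$. Then
\[
\frac14\leq\sum_iq_iy_{ij}\sum_Aw_AA(v_i)
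\leq M_j\max_{|A|\leq k}\frac{|\sum_iq_iy_{ij}A(v_i)|}{\sqrt{|A|}} .
\]
So there are a circuit $A$ with $|A|\leq k$ and a sign $\zeta$ such that
\[
\sum_iq_iy_{ij}\,\zeta A(v_i)\geq\lambda,
\qquad\text{where }\lambda=\frac{\sqrt{|A|}}{4M_j}.
\]
In particular $\lambda\leq1$.

The input coordinates are never modified, and the preceding labels are
fitted with margin $1$. Hence the relevant coordinates of $\alpha_L(x_i)$
have the signs $v_i$ and absolute value at least $1$. Take $u$ from point 2
of Proposition \ref{prop:blocks}, take $a\in[1,2+\delta]$ with
$\sigma(a-1)=\lambda$, and append the block $(a,u)$. This adds
$\lambda\zeta A(v_i)$ to $f_{\theta,j}(x_i)$ and changes no other output.
The function
\[
t\mapsto\log\Big(1+\sum_ie^{-m_i-ty_{ij}\zeta A(v_i)}\Big)
\]
has derivative at most $-\lambda$ at $0$. Its second derivative is the
variance of a variable in $[-1,1]$, so it is at most $1$. The loss
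therefore decreases by at least $800M_j^2\lambda^2/2=25|A|$.

On the other hand, $R$ increases by $c(u)a^2\leq15|A|$. The new block has
Jacobian $I$ at every datapoint, so it affects $\Omega$ as a block of
amplitude zero would, and $\Omega$ increases by at most $\log4\leq2|A|$. In
total, $\cE$ decreases by at least $8|A|>2c(u)$. This contradicts Theorem
\ref{thm:general}.

\textbf{Rounding.} Discard the blocks that act as the identity. Each
remaining block is not dormant, has a single active triple $(j,\zeta,m)$,
and has $c(u)=2m+1$. Each of its positions reads at most one entry. The
block is therefore computed by $O(c(u))$ operations: additions,
multiplications by constants, and evaluations of $\varsigma$ or of a
neuron. All values have size $n^{O(1)}$. The neurons are $1$-Lipschitz in
the maximum norm, so their rounding errors only add up. Fixed-point
arithmetic with $O(\log n)$ bits thus computes each block, on its rounded
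input, within $n^{-7}$. It uses $(\log n)^{O(1)}$ gates per operation.

Since $\theta$ is tame, Proposition \ref{prop:stability} applies at every
datapoint with $B=2n$, $\Gamma=2n^3$ and $\epsilon=n^{-6}$. The outputs
move by less than $1$, so by point 1 their signs are the labels. The
circuit has at most $(\size(\theta)+1)(\log n)^{O(1)}$ gates, which proves
point 3.
\end{proof}

\subsection{Generalization and real-valued functions}\label{sec:consequences}

The size of the trained circuit grows only polylogarithmically with $N$, so
the classical Occam bound \cite{blumer} applies. In this section $L$ is the
smallest depth allowed by Theorem \ref{thm:circuits}.

\begin{prop}
Let the data be drawn independently from a distribution whose support is
$(k,M)$-decomposable. With probability at least $1-10/n-\rho$, the trained
circuit predicts all labels of a new sample correctly, except on a set of
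measure at most
\[
\frac{S\log N\,(\log n)^{O(1)}+\log(1/\rho)}N .
\]
\end{prop}

\begin{proof}
Let $s\geq d_{out}$ be the size bound of Theorem \ref{thm:circuits}.
Circuits of size at most $s$ compute at most $(d_{in}+s)^{3s}$ functions.
One with error greater than $\epsilon$ fits the data with probability at
most $e^{-\epsilon N}$. A union bound gives the result.
\end{proof}

Finally, we return to the real-valued setting of \cite{jacot}, with inputs
given by their binary representations. The hypothesis of point 2 below says
that $f$ has finite HTMC norm $M^\gamma(L_\infty)$, and the conclusion is
that training recovers the rate $\gamma$. The notation $\tilde O$ hides
powers of $\log(d_{in}kNW/\epsilon)$.

\begin{prop}
Let $f$ take values in $[0,1]$, let $\epsilon=2^{-b}\leq\frac18$, and let
$k\geq2$ and $W\geq1$.
\begin{enumerate}
\item Suppose that $|f-\sum_{|A|\leq k}w_AA|\leq\epsilon$ on
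$x_1,\dots,x_N$, with $\sum_A|w_A|\sqrt{|A|}\leq W$. Then
$(d_{in}kW\epsilon^{-1}\log N)^{O(k)}$ steps of training yield, with
probability at least $1-10/n$, a circuit of size
$\tilde O(W^2\epsilon^{-2})$ that is within $3\epsilon$ of $f$ on the data.
\item Let $\gamma>2$. Suppose that for every $r\geq1$, a circuit of size
$O(2^{\gamma r})$ outputs a binary number within $2^{-r}$ of $f$. Then
point 1 applies with $k=O(\epsilon^{-\gamma})$, and the trained circuit has
size $\tilde O(\epsilon^{-\gamma})$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Train on the inputs $(x_i,t)$ with labels $\sign(f(x_i)-t)$, where
$t\in\epsilon\Z\cap[0,1)$ is given by its $b$ bits and satisfies
$|f(x_i)-t|\geq2\epsilon$. The number $t$ is a combination of its bits and
of a constant, with total weight at most $1$. The vote
$\epsilon^{-1}(\sum_Aw_AA-t)$ therefore has margin $1$ and norm
$O(W/\epsilon)$. Theorem \ref{thm:circuits} gives a classifier of size
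$\tilde O(W^2\epsilon^{-2})$. A binary search with $b$ copies of it finds a
$t$ such that the answer is $+1$ at $t$ (or $t=0$) and $-1$ at $t+\epsilon$
(or $t+\epsilon=1$). This forces $|f(x_i)-t|\leq3\epsilon$.

(2) Truncate the $r$-th approximation to obtain $f_r\in2^{-r}\Z$ with
$|f_r-f|\leq2^{1-r}$, and put $f_0=0$. The integer
$g_r=2^r(f_r-f_{r-1})$ lies in $[-6,6]$, so
\[
g_r=\frac12\sum_{i=-5}^6\sign\big(g_r-i+\tfrac12\big).
\]
Each of these signs has a circuit of size $O(2^{\gamma r})$. The telescopic
sum for $f_{b+1}$ thus gives
\[
W=O\Big(\sum_{r=1}^{b+1}2^{(\gamma/2-1)r}\Big)=O(\epsilon^{1-\gamma/2}),
\]
where the last step uses $\gamma>2$.
\end{proof}

\section{Conclusion}

For the ResNets studied here, the link between deep learning and circuit
size holds for the output of training, and not only for a global minimizer.
Weight decay keeps some blocks dormant, and the residual structure lets a
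dormant block pass through the others. Noise then finds any useful
subcircuit in a time that is exponential only in the size of a block. The
convexity of the HTMC norm turns this local property into a global one.

Several limitations remain. The polynomials in our bounds have large
degree, and we describe a typical iterate without describing the order in
which subcircuits appear. The regularizer is a smooth substitute for a
parameter count, so convexity enters through duality and not through the
regularizer itself. Moreover, our blocks have few parameters because each
wire is a single number. For blocks with dense weight matrices, Theorem
\ref{thm:general} gives a time that is exponential in the hidden dimension.

It would be valuable to know whether the Jacobian penalty can be replaced
by the implicit bias of large learning rates, and the injected noise by
that of minibatches. Another question is how far the intermediate labels
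can be weakened, for instance to labels that are only correlated with the
intermediate steps. Since Theorem \ref{thm:general} assumes nothing about
the labels, this can now be approached without further analysis of the
dynamics: it suffices to show that every network with large error can be
sufficiently improved by one more block.

\end{document}
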